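\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\DeclareMathOperator{\sgn}{sign}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{A Short Proof of the Directional Pruning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chao, Wang, Xing and Cheng showed that generalized regularized dual averaging (gRDA) with a small learning rate asymptotically prunes the output of stochastic gradient descent (SGD) along the flat directions of the training loss. Their proof combines diffusion approximations of both algorithms with the Levinson theorem. We give a short, self-contained proof based on the inequalities of Gronwall and Doob. When the two algorithms use the same samples, the noise cancels in their difference to leading order, and a linear integral equation remains. The argument gives convergence in probability rather than in distribution, and it allows any positive exponent in the tuning function. It also removes one of the original assumptions, which turns out to force all pruning scores to be zero.
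\end{abstract}

\section{Introduction}

Deep neural networks often have far more parameters than a small device can store or process. Pruning reduces this cost by setting many of them to zero. Removing the smallest weights \cite{HPTD15} tends to raise the training loss, so the network must be trained again. Second order methods \cite{HS93} compensate by adjusting the remaining weights, but they need the Hessian.

Chao, Wang, Xing and Cheng \cite{CWXC20} proposed to shrink the weights only along directions in which the loss is flat. Their main theorem \cite[Theorem 3.1]{CWXC20} states that the gRDA algorithm of \cite{CC19} does this asymptotically, although it never computes a Hessian. Li et al.\ \cite{LLSWG21} gave a version for groups of weights. Both papers argue through the distributional dynamics of the algorithm, and we know of no other proof. In this paper, we show that these dynamics are not needed.

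\subsection{Directional pruning}

Let $w^{SGD}\in\R^d$ be the parameter trained by SGD. Let $\Pc_0$ be the subspace of flat directions of the loss, and $\Pi_0$ the orthogonal projection onto it.

\begin{defin}[Directional pruning \cite{CWXC20}]\label{def:dp}
Let every coordinate of $w^{SGD}$ be nonzero, and let $\lambda>0$. The directional pruning of $w^{SGD}$ is
\begin{equation}\label{eq:dp}
\arg\min_{w\in\R^d}\Big\{\frac12\|w^{SGD}-w\|^2+\lambda\sum_{j=1}^d s_j|w_j|\Big\},
\qquad s_j:=\sgn(w_j^{SGD})\,\big(\Pi_0\sgn(w^{SGD})\big)_j .
\end{equation}
\end{defin}

Here and below, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

\begin{rem}[Solution of \eqref{eq:dp}]
The scores $s_j$ can be negative, but the minimizer is unique by Proposition \ref{prop:sol} in the appendix. For small $\lambda$ it equals $w^{SGD}-\lambda\Pi_0\sgn(w^{SGD})$. The task is therefore to explain why the projection $\Pi_0$ appears in the difference between SGD and gRDA.
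\end{rem}

\subsection{Contributions}

Our contribution is an elementary proof of the main theorem of \cite{CWXC20}. The original proof starts from a law of large numbers and a functional central limit theorem for gRDA \cite[Theorem 3.13]{CC19}. It solves the limiting stochastic differential equation by It\^o calculus and an induction over sign changes, and it controls the signs of the solution by a bound for Gaussian processes \cite{P96}. It then matches the result with a separate diffusion approximation of SGD \cite{BMP90,BKS93}, and obtains $\Pi_0$ from the Levinson theorem \cite{E89}.

We use none of these ingredients. We subtract the two recursions \emph{before} taking a limit. The noise in the rescaled difference then has vanishing variance, so there is no limit law to identify (Proposition \ref{prop:diff}). Sign changes need no separate treatment, because we keep the equation in integral form, where the soft threshold is just a bounded forcing term. The projection comes from the fact that $e^{-t\bar H}\to\Pi_0$ for a positive semidefinite matrix $\bar H$ with kernel $\Pc_0$ (Proposition \ref{prop:long}).

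Several ideas are borrowed. The division into a finite-time step and a long-time step, the use of common samples, and the limiting displacement in Remark \ref{rem:same} are already in \cite{CWXC20}, where the two algorithms are compared after passing to their limits. Combining Gronwall's inequality with a martingale bound is the standard way to approximate a Markov chain by a differential equation; see Darling and Norris \cite{DN08}. Treating an integrable perturbation of a linear system by variation of constants is also classical; see Bellman \cite{B53}. Chen et al.\ \cite{CMF23} observed that a growing soft threshold acts on nonzero weights as an $\ell_1$ penalty proportional to its growth rate, which explains the forcing term in \eqref{eq:ode}.

\section{The gRDA algorithm}

Let $Z_1,\ldots,Z_N$ be the training data and $f(w;Z)$ the loss on one example. As in \cite{CWXC20}, the gradient and the Hessian of the training loss are
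\[
G(w):=\frac1N\sum_{i=1}^N\nabla f(w;Z_i),\qquad
H(w):=\frac1N\sum_{i=1}^N\nabla^2 f(w;Z_i),\qquad w\in\R^d .
\]
In particular, each $f(\cdot;Z_i)$ is twice differentiable, so its gradient is continuous.

Let $i_1,i_2,\ldots$ be independent and uniform on $\{1,\ldots,N\}$, and put $F_k:=\nabla f(\cdot;Z_{i_{k+1}})$. We condition on the data and on the initializer $w_0$, so the indices are the only source of randomness. For a learning rate $\gamma>0$, the gRDA algorithm \cite{CC19}, which extends regularized dual averaging \cite{X10}, is
\begin{equation}\tag{\texttt{gRDA}}\label{eq:grda}
v_{n+1}=v_n-\gamma F_n(w_n),\qquad w_{n+1}=\mathcal S_{g(n,\gamma)}(v_{n+1}),\qquad v_0=w_0 .
\end{equation}
The soft threshold $\mathcal S_g(v)=\sgn(v)(|v|-g)_+$ acts on each coordinate, and the tuning function is
\begin{equation}\label{eq:tune}
g(n,\gamma)=c\sqrt\gamma\,(n\gamma)^\mu .
\end{equation}
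To shorten the formulas, we write $x_n$ for the SGD iterates $w_n^{SGD}$:
\begin{equation}\tag{\texttt{SGD}}\label{eq:sgd}
x_{n+1}=x_n-\gamma F_n(x_n),\qquad x_0=w_0 .
\end{equation}
For any sequence $(y_n)$, we write $y_\gamma(t):=y_{\lfloor t/\gamma\rfloor}$.

\section{Theoretical analysis}

Let $w(t)$, $t\ge0$, be the gradient flow
\begin{equation}\tag{GF}\label{eq:gf}
\dot w=-G(w),\qquad w(0)=w_0,
\end{equation}
and put $H_t:=H(w(t))$. Let $\Phi(t,u)$ solve $\partial_t\Phi(t,u)=-H_t\Phi(t,u)$ with $\Phi(u,u)=I_d$. We recall the five conditions of \cite{CWXC20} under their original labels.

\begin{itemize}
\item[\textbf{(A1)}] $G$ is continuous.
\item[\textbf{(A2)}] The covariance matrix of $F_0(w)$ is continuous in $w$, and $\E\sup_{\|w\|\le K}\|F_0(w)\|^2<\infty$ for every $K$.
\item[\textbf{(A3)}] $H$ is continuous, and $\int_0^\infty\|H_u-\bar H\|\,du<\infty$ for some positive semidefinite matrix $\bar H$ with kernel $\Pc_0$.
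\item[\textbf{(A4)}] $\int_0^t u^{\mu-1}\Phi(t,u)\sgn(w(u))\,du=o(t^\mu)$ as $t\to\infty$.
\item[\textbf{(A5)}] For some $\bar T>0$ and all $t>\bar T$, we have $\sgn(x_\gamma(t))=\sgn(w(t))=\sgn(w(\bar T))$.
\end{itemize}

Put $\sigma:=\sgn(w(\bar T))$. Definition \ref{def:dp} requires the SGD coordinates to be nonzero, so under (A5) we have $\sigma\in\{-1,1\}^d$ and $s_j=\sigma_j(\Pi_0\sigma)_j$.

The theorem of \cite{CWXC20} assumes (A1)--(A5) and $\mu\in(1/2,1)$. It asserts that the two vectors in (a) below agree asymptotically in distribution, for scores satisfying $\bar s_j-s_j\to0$ as $t\to\infty$. We prove it in the following stronger form.

\begin{theo}\label{th:dp}
Assume (A3) and (A5), let $c>0$ and $\mu>0$ in \eqref{eq:tune}, and put $\lambda_{\gamma,t}:=c\sqrt\gamma\,t^\mu$. There are scores $\bar s_j(t)$, $t>\bar T$, with the following properties.
\begin{itemize}
\item[(a)] For every $t>\bar T$, as $\gamma\to0$, we have $\gamma^{-1/2}\{w_\gamma(t)-\widehat w_\gamma(t)\}\pto0$, where
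\[
\widehat w_\gamma(t):=\arg\min_{w\in\R^d}\Big\{\frac12\|x_\gamma(t)-w\|^2+\lambda_{\gamma,t}\sum_{j=1}^d\bar s_j(t)|w_j|\Big\}.
\]
\item[(b)] $\max_j|\bar s_j(t)-s_j|\le\varepsilon(t)$, where $\varepsilon(t)$ is nonrandom, does not depend on $\gamma$, and tends to $0$ as $t\to\infty$.
\item[(c)] If each coordinate of the gradient flow vanishes only on a Lebesgue null set of times, then the scores $\bar s_j(t)$ are themselves nonrandom and do not depend on $\gamma$.
\end{itemize}
\end{theo}

The proof is in Section \ref{sec:proof} of the appendix.

\begin{rem}[Agreement in distribution]
Both vectors in (a) converge to $w(t)$, so the content of the theorem lies at the scale $\sqrt\gamma$ of the penalty. This is also the scale used in the proof in \cite{CWXC20}. Part (a) gives agreement in distribution at that scale: for every bounded Lipschitz function $\varphi$,
\[
\E\,\varphi\Big(\frac{w_\gamma(t)-w(t)}{\sqrt\gamma}\Big)-\E\,\varphi\Big(\frac{\widehat w_\gamma(t)-w(t)}{\sqrt\gamma}\Big)\to0 .
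\]
\end{rem}

\begin{rem}[Zeros of the gradient flow]
The original proof also supposes that the coordinates of the flow vanish only at a discrete sequence of positive times \cite[Theorem B.2]{CWXC20}. In that case (c) applies, and our scores are exactly the ones obtained there (Remark \ref{rem:same}). Parts (a) and (b) also cover a coordinate that rests at zero for a while before $\bar T$. The scores may then depend on $\gamma$ and on the samples.
\end{rem}

\begin{rem}[Condition (A4)]\label{rem:A4}
The integral in (A4), multiplied by $\mu$, solves \eqref{eq:ode} for $t\ge\bar T$. By Proposition \ref{prop:long}, the integral equals $\mu^{-1}t^\mu\Pi_0\sigma+o(t^\mu)$. Hence, given (A3) and (A5), condition (A4) holds if and only if all the $s_j$ are zero. Dropping it admits nonzero scores.
\end{rem}

\section{A least squares example}

Take $d=N=2$, $f(w;Z)=\frac12(a^\top w-Z)^2$ with $a=(1,2)^\top$ and $Z\in\{2,4\}$, and $w_0=(1,1)^\top$. The flow stays at $w_0$, and (A3) holds with $\bar H=aa^\top$. For $\gamma\le1/5$, SGD stays on the segment $\{w_0+\theta a:|\theta|\le1/5\}$, so (A5) holds with $\sigma=(1,1)^\top$. The scores are $(s_1,s_2)=(2/5,-1/5)$, so (A4) fails by Remark \ref{rem:A4}. Theorem \ref{th:dp} still applies. Relative to SGD, for large $t$ and small $\gamma$, gRDA decreases the first weight by about $\frac25\lambda_{\gamma,t}$ and increases the second by about $\frac15\lambda_{\gamma,t}$. To this order, the prediction $a^\top w$ is unchanged.

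\section{Discussion and future work}

The soft threshold pushes gRDA away from SGD in the direction $-\sigma$. The curvature of the loss damps the part of this push that is orthogonal to $\Pc_0$, while the part in $\Pc_0$ accumulates. The push is never compared with the size of the noise, which is why we do not need $\mu>1/2$.

Like the original theorem, Theorem \ref{th:dp} fixes $t$ and lets $\gamma\to0$. In this regime it identifies the direction and size of the shrinkage, but with probability tending to one no coordinate of $w_\gamma(t)$ is exactly zero. Explaining the sparsity seen in the experiments of \cite{CWXC20} calls for a regime in which the threshold is comparable to the weights. We leave this for future work.

\newpage
\appendix
\numberwithin{equation}{section}
\setcounter{section}{1}
\setcounter{theo}{0}
\setcounter{equation}{0}
\centerline{\Large\bf APPENDIX}
\bigskip

The following formula is \cite[Proposition A.1]{CWXC20}. We include a short proof.

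\begin{prop}\label{prop:sol}
For real numbers $x\ne0$ and $b$, the unique minimizer of $\frac12(x-w)^2+b|w|$ over $w\in\R$ is $\sgn(x)(|x|-b)_+$.
\end{prop}

\begin{proof}
Of the two points with a given modulus $u>0$, the one with the sign of $x$ has the strictly smaller value. For $w=u\sgn(x)$ with $u\ge0$, the objective is $\frac12(u-|x|+b)^2$ plus a constant.
\end{proof}

\section{Proof of theorem}\label{sec:proof}

We use two textbook inequalities. Gronwall's inequality says that if $\phi,b,h\ge0$ are bounded and measurable on $[a,T]$, and $\phi(t)\le b(t)+\int_a^t h\phi$ there, then
\[
\phi(t)\le b(t)+\int_a^t b(u)h(u)\,e^{\int_u^t h}\,du\le e^{\int_a^t h}\sup_{[a,t]}b .
\]
Doob's inequality says that $\E\max_{k\le n}\|M_k\|^2\le4\,\E\|M_n\|^2$ for a square integrable martingale $(M_k)$.

\subsection{Preliminary results}

Put $r_n:=(v_n-w_n)/(c\sqrt\gamma)$. The two algorithms read
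\begin{equation}\label{eq:sum}
x_n=w_0-\gamma\sum_{k<n}F_k(x_k),\qquad
w_n=w_0-\gamma\sum_{k<n}F_k(w_k)-c\sqrt\gamma\,r_n .
\end{equation}
We have $r_0=0$. For $n\ge1$, the definition of the soft threshold gives
\begin{equation}\label{eq:r}
|r_{n,j}|\le((n-1)\gamma)^\mu,\qquad
r_{n,j}=((n-1)\gamma)^\mu\sgn(w_{n,j})\quad\text{if }w_{n,j}\ne0 .
\end{equation}
Replace the sign of the iterate by the sign of the flow wherever the latter is nonzero:
\[
\rho_j(t):=\begin{cases}t^\mu\sgn(w_j(t)),& w_j(t)\ne0,\\ r_{\gamma,j}(t),& w_j(t)=0.\end{cases}
\]
In both cases $|\rho_j(t)|\le t^\mu$. Define $\delta$ by
\begin{equation}\label{eq:delta}
\delta(t)=\rho(t)-\int_0^t H_u\delta(u)\,du .
\end{equation}
This is the linear equation $\dot y=H_t(\rho-y)$, $y(0)=0$, for $y=\rho-\delta$. Its solution gives
\begin{equation}\label{eq:explicit}
\delta(t)=\rho(t)-\int_0^t\Phi(t,u)H_u\rho(u)\,du .
\end{equation}
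In particular, on each bounded interval, $\delta$ is bounded by a nonrandom constant that does not depend on $\gamma$.

The first result shows that $\delta$ describes the difference between the two algorithms.

\begin{prop}[Difference of the trajectories]\label{prop:diff}
Let $H$ be continuous. For every $T>0$, as $\gamma\to0$,
\[
x_\gamma(T)\pto w(T)\qquad\text{and}\qquad
\frac{x_\gamma(T)-w_\gamma(T)}{c\sqrt\gamma}-\delta(T)\pto0 .
\]
\end{prop}

\begin{proof}
Suppose first that each $f(\cdot;Z_i)$ has compact support. Then $G$ is bounded and $L:=\sup\|H\|<\infty$. The noise $\xi_k:=F_k-G$ is centered and independent of the iterates up to step $k$. It is one of $N$ bounded, uniformly continuous functions; let $\omega$ be a bounded nondecreasing modulus of continuity for all of them. Below, $\gamma\le1$, $t\in[0,T]$ and $n=\lfloor t/\gamma\rfloor$.

\medskip\noindent
\textbf{Step 1. Both algorithms follow the gradient flow.}
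Let $(y_k)$ be either $(x_k)$ or $(w_k)$. Since $\gamma\sum_{k<n}G(y_k)=\int_0^{n\gamma}G(y_\gamma(u))\,du$, equations \eqref{eq:gf}, \eqref{eq:sum} and \eqref{eq:r} give, for a constant $C$,
\[
\|y_\gamma(t)-w(t)\|\le C\sqrt\gamma+\Big\|\gamma\sum_{k<n}\xi_k(y_k)\Big\|+L\int_0^t\|y_\gamma(u)-w(u)\|\,du .
\]
The middle term is the norm of a martingale with at most $T/\gamma$ increments of size $O(\gamma)$. By Doob's inequality, its maximum has second moment $O(\gamma)$. Gronwall's inequality yields
\begin{equation}\label{eq:lln}
\sup_{t\le T}\big(\|x_\gamma(t)-w(t)\|+\|w_\gamma(t)-w(t)\|\big)\pto0 .
\end{equation}

\medskip\noindent
\textbf{Step 2. The noise cancels in the difference.}
Put
\[
D_k:=\frac{x_k-w_k}{c\sqrt\gamma},\qquad
A_k:=\int_0^1H\big(w_k+\theta(x_k-w_k)\big)\,d\theta,\qquad
M_n:=\frac{\sqrt\gamma}{c}\sum_{k<n}\{\xi_k(x_k)-\xi_k(w_k)\}.
\]
Since $G(x_k)-G(w_k)=A_k(x_k-w_k)$, subtracting the equations in \eqref{eq:sum} gives the exact identity
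\begin{equation}\label{eq:exact}
D_\gamma(t)=r_\gamma(t)-M_\gamma(t)-\int_0^{n\gamma}A_\gamma(u)D_\gamma(u)\,du .
\end{equation}
For each $t$, \eqref{eq:lln} and bounded convergence have three consequences.
\begin{itemize}
\item[(i)] $\E\|M_\gamma(t)\|^2\le c^{-2}T\,\E\big[\omega\big(\sup_{u\le T}\|x_\gamma(u)-w_\gamma(u)\|\big)^2\big]\to0$, because martingale increments are orthogonal.
\item[(ii)] $\E\|A_\gamma(t)-H_t\|\to0$, because $H$ is continuous.
\item[(iii)] $\E\|r_\gamma(t)-\rho(t)\|\to0$. If $t=0$ or $w_j(t)=0$, the $j$th coordinates are equal. Otherwise $w_{\gamma,j}(t)$ has the sign of $w_j(t)$ with probability tending to one, and \eqref{eq:r} applies.
\end{itemize}
Subtracting \eqref{eq:delta} from \eqref{eq:exact} gives
\[
D_\gamma(t)-\delta(t)=\eta_\gamma(t)-\int_0^{n\gamma}A_\gamma(u)\{D_\gamma(u)-\delta(u)\}\,du,
\]
where
\[
\eta_\gamma(t):=r_\gamma(t)-\rho(t)-M_\gamma(t)+\int_0^{n\gamma}\{H_u-A_\gamma(u)\}\delta(u)\,du+\int_{n\gamma}^tH_u\delta(u)\,du .
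\]
The function $b_\gamma(t):=\E\|\eta_\gamma(t)\|$ is bounded uniformly in $t$ and $\gamma$. By (i)--(iii) and the bound on $\delta$, it tends to zero for each $t$. As $\|A_\gamma\|\le L$, Gronwall's inequality and bounded convergence give
\[
\E\|D_\gamma(T)-\delta(T)\|\le b_\gamma(T)+Le^{LT}\int_0^Tb_\gamma(u)\,du\to0 .
\]

\medskip\noindent
\textbf{Step 3. General losses.}
Multiply each $f(\cdot;Z_i)$ by the same smooth, compactly supported function, equal to one on an open ball containing $w([0,T])$. This changes neither $w(t)$ nor $H_t$ for $t\le T$. By \eqref{eq:lln}, with probability tending to one, both modified algorithms stay in the ball up to time $T$. On this event they coincide with the original algorithms up to time $T$, by induction on the step, and the two versions of $\delta(T)$ coincide as well. Both limits therefore hold for the original losses.
\end{proof}

The second result is deterministic and produces the projection.

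\begin{prop}[Long-time limit]\label{prop:long}
Assume (A3), and let $K>0$. There is a function $\varepsilon(t)\to0$ such that every solution of
\begin{equation}\label{eq:ode}
\dot z(t)=-H_tz(t)+\mu t^{\mu-1}\sigma,\qquad t\ge\bar T,
\end{equation}
with $\|z(\bar T)\|\le K$ satisfies $\|t^{-\mu}z(t)-\Pi_0\sigma\|\le\varepsilon(t)$ for all $t\ge\bar T$.
\end{prop}

\begin{proof}
Put $h(u):=\|H_u-\bar H\|$, which is integrable on $[0,\infty)$. Diagonalizing $\bar H$ shows that $\|e^{-t\bar H}\|\le1$ for $t\ge0$, and that $e^{-t\bar H}\to\Pi_0$ as $t\to\infty$. By variation of constants,
\begin{equation}\label{eq:voc}
z(t)=e^{-(t-\bar T)\bar H}z(\bar T)+\int_{\bar T}^te^{-(t-u)\bar H}\big\{\mu u^{\mu-1}\sigma-(H_u-\bar H)z(u)\big\}\,du .
\end{equation}
Thus $\|z(t)\|\le K+\sqrt d\,t^\mu+\int_{\bar T}^th\|z\|$. Gronwall's inequality gives $\|z(t)\|\le Ct^\mu$, with $C:=(K\bar T^{-\mu}+\sqrt d)\exp\int_0^\infty h$.

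In \eqref{eq:voc}, extend the integral of the term containing $\sigma$ to $[0,t]$, at a cost of at most $\sqrt d\,\bar T^\mu$, and substitute $u=\theta t$ in it. Dividing by $t^\mu$ and using $\int_0^1\mu\theta^{\mu-1}d\theta=1$, we obtain
\[
\Big\|\frac{z(t)}{t^\mu}-\Pi_0\sigma\Big\|
\le\frac{K+\sqrt d\,\bar T^\mu}{t^\mu}
+\sqrt d\int_0^1\big\|e^{-t(1-\theta)\bar H}-\Pi_0\big\|\,\mu\theta^{\mu-1}d\theta
+C\int_{\bar T}^t\Big(\frac ut\Big)^{\mu}h(u)\,du .
\]
Let $\varepsilon(t)$ be the right side. Both integrals tend to zero by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{th:dp}}

Define $\bar s_j(t):=t^{-\mu}\sigma_j\delta_j(t)$ for $t>\bar T$.

\medskip\noindent
\textbf{Step 1. Proof of (a).}
Fix $t>\bar T$. By Proposition \ref{prop:diff}, $\sigma_jx_{\gamma,j}(t)\pto|w_j(t)|>0$, while $\lambda_{\gamma,t}\bar s_j(t)=O(\sqrt\gamma)$. So, with probability tending to one, $\sigma_jx_{\gamma,j}(t)>\lambda_{\gamma,t}|\bar s_j(t)|$ for all $j$. On this event, Proposition \ref{prop:sol} gives $\widehat w_\gamma(t)=x_\gamma(t)-c\sqrt\gamma\,\delta(t)$. By Proposition \ref{prop:diff}, this vector differs from $w_\gamma(t)$ by $o_P(\sqrt\gamma)$.

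\medskip\noindent
\textbf{Step 2. Proof of (b).}
By (A5), $\rho(t)=t^\mu\sigma$ for $t\ge\bar T$. Differentiating \eqref{eq:delta} shows that $\delta$ solves \eqref{eq:ode}. By \eqref{eq:explicit}, $\|\delta(\bar T)\|\le K$ for a nonrandom $K$ that does not depend on $\gamma$. Proposition \ref{prop:long} now gives
\[
|\bar s_j(t)-s_j|\le\|t^{-\mu}\delta(t)-\Pi_0\sigma\|\le\varepsilon(t).
\]

\medskip\noindent
\textbf{Step 3. Proof of (c).}
Under the hypothesis of (c), $\rho(u)=u^\mu\sgn(w(u))$ for almost every $u$ and for every $u\ge\bar T$. For $t>\bar T$, the right side of \eqref{eq:explicit} then involves neither $\gamma$ nor the samples. \qed

\begin{rem}[The scores of \cite{CWXC20}]\label{rem:same}
Suppose the coordinates of the flow vanish only at times $0<T_1<\cdots<T_m$. By \eqref{eq:delta}, $\dot\delta=-H_t\delta+\mu t^{\mu-1}\sgn(w(t))$ away from these times, and $\delta$ has the same jumps as $\rho$. Variation of constants gives, for $t>\bar T$,
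\[
\delta(t)=\mu\int_0^tu^{\mu-1}\Phi(t,u)\sgn(w(u))\,du+\sum_{k=1}^mT_k^\mu\,\Phi(t,T_k)\big\{\sgn(w(T_k^+))-\sgn(w(T_k^-))\big\},
\]
where the braces contain the one-sided limits of the sign vector. Hence $c\delta$ is the displacement in \cite[Theorem B.2]{CWXC20}, and the two proofs yield the same scores.
\end{rem}

\end{document}
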